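# A NEARLY LINEAR TIME INTERIOR POINT ALGORITHM FOR RATIONAL CHEBYSHEV APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Best uniform approximation by rational functions leads to semi-infinite linear programs which are dense and whose correct scaling is not known in advance. We show that both difficulties can be overcome at a cost nearly linear in the number of pieces of data. Let $f$ be continuous, bounded by one, and a polynomial of degree at most $d$ on each of $m$ intervals or points in $[0,1]$, with distinct endpoints at least $\delta$ apart. For any $n$ we compute a rational function of type $(n,n)$, with denominator positive on this set, whose uniform error is within $\varepsilon$ of the infimum over all such functions. The algorithm is deterministic and uses $m\cdot\mathrm{poly}(d,\log(1/\delta\varepsilon))$ exact real operations, whatever the value of $n$. The scaling is found by showing that the degree needed to reach a given error is almost additive over adjacent parts of the index set.

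*Key words:* Semi-infinite linear programming, interior point methods, rational Chebyshev approximation, barycentric form, computational complexity.

## 1. Introduction

Interior point methods were applied to semi-infinite linear programming by Ferris and Philpott [8], with Chebyshev approximation as the main example. Their rescaling algorithm needs a quadratic number of integrations at each step. They prove convergence only after discretization, and they attribute its failures to poor scaling. Vanderbei [20] later showed that such an algorithm can converge to a non-optimal point, and Todd [19] examined which interior point methods have semi-infinite limits. For polynomial data, semidefinite formulations [14, 17] give convergent methods which rely on dense linear algebra. Two questions run through this work: how cheaply can the continuous approximation problem be solved, and how is the right scaling to be found?

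In this paper we study these questions for rational approximation, where the scaling is itself one of the unknowns. We work under the following assumptions.

**Assumption 1.** The index set is $S=S_1\cup\dots\cup S_m\subset[0,1]$. The *pieces* $S_i=[l_i,v_i]$ satisfy $l_i\le v_i\le l_{i+1}$ and $l_i<l_{i+1}$. Distinct endpoints differ by at least $\delta\in(0,1]$.

**Assumption 2.** The function $f:S\to[-1,1]$ is continuous, and is given on each piece as a polynomial of degree at most $d$.

**Assumption 3.** Arithmetic operations, comparisons, square roots and exponentials of real numbers are exact and have unit cost.

This covers splines on an interval, unions of bands, and arbitrary data on $m$ points, for which $d=0$.

A *segment* is a union of consecutive pieces. An *approximation of order $n$* on a segment $T$ is a pair $(p,q)$ of real polynomials of degree less than $n$, with $q>0$ on $T$. Its *error* is $\max_T|f-p/q|$. Thus order $n+1$ means type $(n,n)$. On an interval the sign condition merely excludes poles. On a disconnected set it is a restriction, the usual one in discrete approximation [1].

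Let $E_n$ be the infimum of the errors of order $n$ on $S$. Let $D(T,t)$ be the least order of an approximation on $T$ with error less than $t$. We fix $0<\varepsilon\le\frac12$ and put

$$L=\log\frac{d+2}{\delta\varepsilon}.$$

Since $m\le1+1/\delta$, we have $\log m=O(L)$.

Our main result, Theorem 2, is that under Assumptions 1–3 *an approximation of order $n$ with error at most $E_n+\varepsilon$ can be computed deterministically in $m\cdot\mathrm{poly}(d,L)$ operations.* The error bound holds at every point of $S$. Every piece must be read, so the dependence on $m$ is optimal up to the factor $\mathrm{poly}(d,L)$.

To our knowledge no nearly linear bound was known, even for finite $S$. The differential correction algorithm [1, 5] converges globally on finite sets, but each step is a dense linear program with of order $mn$ coefficients. The barycentric Remez algorithm of Filip et al. [9] and the AAA algorithm [13] work well in practice, and they show the importance of choosing barycentric nodes adaptively. They do not come with a worst-case bound for reaching the best error. For the simpler problem of discrete polynomial approximation, the sampling method of Meyer et al. [12] has a cost which is superquadratic in the degree and polynomial in the reciprocal of the relative accuracy.

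For fixed $t$ the conditions $|fq-p|\le tq$ are linear, so it may seem that a fast linear programming method is all that is required. The obstacle is the size of $q$. Suppose that $p/q$ has type $(n,n)$, is bounded by one on $[0,1]$, equals $\pm1$ at $0$, and has $n$ zeros in $[0,\frac14]$. A Chebyshev polynomial composed with a suitable Möbius map is an example. Then

$$q(1)\ge|p(1)|\ge3^n|p(0)|=3^nq(0).$$

Without rescaling, the logarithmic accuracy factor in an interior point bound is therefore at least of order $n$. The scaling which removes this factor depends on the solution.

We find that scaling by means of Theorem 1. It implies that, for adjacent segments and $\varepsilon\le t\le2$,

$$D(T_1\cup T_2,t+\varepsilon)\le D(T_1,t)+D(T_2,t)+O(L^2),$$

$$D(T_1,t+\varepsilon)+D(T_2,t+\varepsilon)\le D(T_1\cup T_2,t)+O(L^2).$$

An approximation of least order must spend on each segment nearly what that segment needs in isolation. At suitable error levels this fixes the distribution of its barycentric nodes, and hence the size of its denominator, in terms of smaller problems.

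Several tools are borrowed. Joining rational functions by Newman's construction [16] is classical [18], as is the related compression of the Cauchy kernel [2]. We also use weighted Fekete points, Berrut's interpolant [3], and the evaluation of Cauchy sums by exponential recurrences [4, 10]. Nearly linear time interior point methods for problems of small treewidth are due to Dong, Lee and Ye [7], and to Gu and Song [11] in the semidefinite case. Their methods are randomized. We keep their idea of lazy updates on a tree, and give a short deterministic method for the case that we need.

Section 2 solves the semi-infinite program when the nodes are given. Section 3 shows how to find them.

## 2. Semi-infinite programs with fixed nodes

### 2.1. Problem formulation

For a finite nonempty set $Y$ of real *nodes*, define

$$\omega(s)=\prod_{y\in Y}(s-y),\qquad \omega_y(s)=\frac{\omega(s)}{s-y},\qquad \Omega_Y(s)=\max_{y\in Y}|\omega_y(s)|.$$

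Thus $\Omega_Y(s)$ is the product of the distances from $s$ to all nodes except a nearest one. We call $Y$ *$\rho$-separated* if distinct nodes differ by at least $\rho$. Polynomials of degree less than $|Y|$ have unique barycentric representations

$$p=\sum_y\alpha_y\omega_y,\qquad q=\sum_y\beta_y\omega_y,$$

and $|\alpha_y|=|p(y)|/\Omega_Y(y)$. Given $\tau,\Gamma>0$ and a segment $T$, consider the problem

$$\begin{array}{lll}
\text{SIP}&\text{find}&\alpha,\beta\in[-1,1]^Y,\\
&\text{subject to}&q(s)\ge\Gamma\,\Omega_Y(s),\quad s\in T,\\
&&|f(s)q(s)-p(s)|\le\tau q(s),\quad s\in T.
\end{array}$$

A pair which satisfies the bounds on $\alpha,\beta$ and the first constraint is called *$(Y,\Gamma)$-regular* on $T$. The function $\Omega_Y$ is the scaling of the problem. We shall solve SIP by reducing it to a system in which only neighbouring stages interact.

### 2.2. An interior point algorithm for staircase systems

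Let $m\ge2$ and

$$F(x)=\sum_{i=1}^m\phi_i(x_{i-1},x_i),\qquad x_i\in\mathbb R^k.$$

Each $\phi_i$ is a standard self-concordant function with positive definite Hessian on a bounded open convex set, and tends to infinity at its boundary. We use two facts about such a function $\phi$, with norms taken in its Hessian at $z$ [15, Section 4.1].

(a) If $\|u\|<1$, then $z+u$ is in the domain, and $\phi(z+u)\le\phi(z)+\nabla\phi(z)^{\mathrm T}u+\|u\|^2/(2-2\|u\|)$.

(b) If $\nabla\phi(z)$ has dual norm at most $\frac12$, then $\phi(z)\le\min\phi+1$.

Halve $\{1,\dots,m\}$ repeatedly, as evenly as possible, into runs of consecutive indices. We call these runs *blocks*. They form a binary tree of height $H=\lceil\log_2m\rceil$.

The block $B=\{a+1,\dots,b\}$ keeps a private vector $z_B$. This is a copy of $(x_a,x_b)$ if $B$ is a leaf, and of $(x_a,x_c,x_b)$ if its first child ends at $c$. We write $\partial z_B$ for the part $(x_a,x_b)$, except that $\partial z_B$ is empty at the root. For a child $C$ of $B$, let $\pi_Cz_B$ be the part of $z_B$ which corresponds to $\partial z_C$. The *mismatch* of $C$ is

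$$e_C=\pi_Cz_B-\partial z_C.$$

Each block $C$ other than the root also stores a vector $g_C$ and a Euclidean norm $|\cdot|_C$, both initially arbitrary. Put $\psi_C(e)=g_C^{\mathrm T}e+\frac12|e|_C^2$. For a leaf $B=\{i\}$ let $\Phi_B=\phi_i$. For any other block let

$$\Phi_B(z)=\sum_{C\text{ child of }B}\psi_C(\pi_Cz-\partial z_C).$$

Let $\|\cdot\|_B$ be the norm given by $\nabla^2\Phi_B(z_B)$. When $B$ is not a leaf,

$$\|u\|_B^2=\sum_C|\pi_Cu|_C^2.\tag{1}$$

Let $P_Be$ be the vector $u$ of least norm $\|u\|_B$ with $\partial u=e$, and put

$$\chi_B=\max\{\nabla\Phi_B(z_B)^{\mathrm T}u:\ \partial u=0,\ \|u\|_B\le1\}.$$

To *move* $C$ is to add $P_Ce_C$ to $z_C$, which makes its mismatch zero. With $\kappa=1/(H+1)$ and $\theta=\kappa^2/8$, we define the following procedure.

**The procedure SETTLE$(B)$**

*Step 1.* For each child $C$ with $|e_C|_C>\theta$, move $C$ and call SETTLE$(C)$.

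*Step 2.* If $\chi_B>\theta$, subtract $\theta u$ from $z_B$, where $u$ attains $\chi_B$, and go to Step 1.

*Step 3.* Unless $B$ is the root, store $g_B=P_B^{\mathrm T}\nabla\Phi_B(z_B)$ and the norm $|e|_B=\sqrt{1+\kappa}\,\|P_Be\|_B$. Return.

The algorithm fills all copies from a point $x^0$ in the domain of $F$. It then calls SETTLE on every block, children before parents. Finally it moves every block except the root, parents before children. The copies then agree, and they define the output $x$.

**Lemma 1.** *The output satisfies $F(x)\le\min F+2m$. The number of operations is $O(k^3(m+H^5(F(x^0)-\min F)))$.*

**Proof.** Call a block *open* if its first call has not begun or a call on it is in progress, and *settled* otherwise. Ancestors of open blocks are open, and open blocks have zero mismatch. If $B$ is settled, then $\chi_B\le\theta$, its children have mismatch at most $\theta$, and the data stored in Step 3 are current.

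A block at depth $j$ always has mismatch at most $(j+1)\theta\le\kappa/8$. Indeed, its mismatch is at most $\theta$ just before its parent's copy changes. By (1) and induction, it then grows by at most $j\theta$ if the parent is moved, and by at most $\theta$ in Step 2.

Consider the potential $\Psi=\sum_B\Phi_B(z_B)$, which starts at $F(x^0)$. Step 3 does not change $\Psi$, since $e_B=0$ at that time. A change in Step 2 lowers $\Psi$ by at least $\theta^2/2$, since it occurs only where $\Phi_B$ is quadratic. Now suppose that a settled block $C$ is moved, with $r=|e_C|_C\le\kappa/8$. The term $g_C^{\mathrm T}e_C+r^2/2$ disappears. By (a), or directly if $\Phi_C$ is quadratic, $\Phi_C(z_C)$ grows by at most

$$g_C^{\mathrm T}e_C+\frac{r^2}{2(1+\kappa)(1-r)}.$$

Hence $\Psi$ falls by at least $\kappa r^2/6$, and the leaves stay in their domains.

At any moment we could move all the settled blocks other than the root, parents first. The same estimates apply to these moves, which would end with $\Psi$ equal to a value of $F$. Thus $\Psi\ge\min F$ throughout. Every change in Steps 1 and 2 lowers $\Psi$ by at least $\kappa\theta^2/6$, and each pass through the procedure costs $O(k^3)$ apart from its recursive calls. This gives the operation count.

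It remains to show that $\Psi\le\min F+2m$ when all blocks are settled. Let $F_B$ and $\Psi_B$ be the parts of $F$ and $\Psi$ belonging to the subtree of $B$, and let $N_B$ be its number of blocks. Define $r_0=0$ and $r_{j+1}=\sqrt{1+\kappa}\,r_j+2\theta$, so that $r_{H+1}\le\kappa\sqrt e/4<\frac12$. We claim that if $B$ has depth $j$, and $y-g_B$ has norm at most $r_j$ in the dual of $|\cdot|_B$, then

$$F_B(x)\ge\Psi_B+y^{\mathrm T}\partial(x_B-z_B)-N_B\tag{2}$$

for all $x$ in the domain. Here $x_B$ is the part of $x$ copied by $z_B$, and $y$ is empty at the root.

Define $u$ by $\nabla\Phi_B(z_B)+\nabla^2\Phi_B(z_B)u=\partial^{\mathrm T}y$. The range of $P_B$ and the kernel of $\partial$ are orthogonal complements for $\|\cdot\|_B$. The functional $\partial^{\mathrm T}y-\nabla\Phi_B(z_B)$ has norm at most $\sqrt{1+\kappa}\,r_j$ on the first and at most $\theta$ on the second. Therefore $\|u\|_B\le r_{j+1}-\theta$. At a leaf, (2) follows from (b) applied to $\phi_i(z)-y^{\mathrm T}z$.

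At any other block, put $y_C=\nabla\psi_C(e_C+\pi_Cu)$ for each child. Then $\sum_C\pi_C^{\mathrm T}y_C=\partial^{\mathrm T}y$, and $y_C-g_C$ has dual norm at most $r_{j+1}$. Adding (2) for the children gives

$$F_B(x)\ge\sum_C\left(\Psi_C+y_C^{\mathrm T}e_C-N_C\right)+y^{\mathrm T}\partial(x_B-z_B).$$

Since $y_C^{\mathrm T}e_C\ge\psi_C(e_C)-\frac12|\pi_Cu|_C^2$, inequality (2) for $B$ follows from (1). At the root it gives $\min F\ge\Psi-2m$. The final moves do not increase $\Psi$. □

**Lemma 2.** *Let $M_i(x_{i-1},x_i)$, $i=1,\dots,m$, be symmetric matrices of order at most $k$, affine in $x_{i-1},x_i\in[-1,1]^k$ and of norm at most $R\ge1$ there. Let $0<\xi<\frac12$. In $m\cdot\mathrm{poly}(k,\log(mR/\xi))$ operations we can either find a point of the box with every $M_i\succeq-\xi I$, or conclude that no point of the box has every $M_i\succeq0$.*

**Proof.** We may assume that $m\ge2$. Append a variable $\sigma_i\in(0,3R)$ to each $x_i$. Let $\phi_i$ be $t\sigma_i-\log\det(M_i+\sigma_iI)$ plus the logarithmic barriers for the bounds on the variables of stages $i-1$ and $i$. The sum is $F_t=tc+F_0$, where $c=\sum_{i\ge1}\sigma_i$ and $F_0$ is a barrier with parameter $\nu=O(mk)$.

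Let $c^*=\inf c$ and $F_t^*=\min F_t$. The standard bound on the central path [15, Section 4.2] gives $c^*\le\mathrm dF_t^*/\mathrm dt\le c^*+\nu/t$. If $F_t(x)\le F_t^*+2m$, then

$$\tfrac t2c(x)=F_t(x)-F_{t/2}(x)\le2m+\tfrac t2c^*+\nu.$$

It follows that

$$t(c(x)-c^*)\le4m+2\nu,\qquad F_{2t}(x)-F_{2t}^*\le6m+2\nu.$$

Start with $t=1/R$, every $\sigma_i=2R$, and the other variables zero. No slack can exceed four times its initial value, so the initial gap is $O(\nu)$. Apply Lemma 1, double $t$, and repeat until the lemma has been applied with $(4m+2\nu)/t\le\xi$. Return the point if $c(x)\le\xi$. This must happen if the system is feasible, because then $c^*=0$. □

### 2.3. Reduction to staircase form

We use node sets described by nonnegative integer *multiplicities* $n_i$, one for each piece of $T$:

$$Y=\bigcup_iY_i,\qquad Y_i=\{l_i+j\rho:1\le j\le n_i\}.\tag{3}$$

Suppose that $Y$ is nonempty, $n_i\le\Delta$ and $\Delta\rho\le\delta/2$. Then $Y\subset[0,2]$ is $\rho$-separated, and every node outside $Y_i$ is at least $\rho$ from $S_i$. The nodes need not belong to $S$.

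**Lemma 3.** *Let $T$ have $m'$ pieces, let $Y$ be as above, and let $0<\tau\le3$ and $0<\eta,\Gamma<1$. There is a procedure which uses $m'\cdot\mathrm{poly}(d,\Delta,\log(m'/\rho\eta\Gamma))$ operations and either fails or returns an approximation of order $|Y|$ on $T$ with error less than $\tau+\eta$. It does not fail if SIP is feasible.*

**Proof.** Here "polynomial" refers to the three parameters in the operation count, and a quantity is *moderate* if it is bounded by the exponential of such a polynomial.

Let $w_i=\prod_{y\in Y_i}(s-y)$. On $S_i$ the polynomial $\omega/w_i$ has no zero and has known sign. Dividing $p$ and $q$ by its modulus gives

$$p_i=\pm w_i\sum_{y\in Y}\frac{\alpha_y}{s-y},\qquad q_i=\pm w_i\sum_{y\in Y}\frac{\beta_y}{s-y},\tag{4}$$

in which the terms with $y\in Y_i$ are polynomials. A solution of SIP has $q_i\ge\mu:=\Gamma(\rho/2)^\Delta$ on $S_i$. To see this, bound $\Omega_Y$ below by $|\omega_y|$, where $y$ is the nearest node of $Y_i$, or any node if $Y_i$ is empty. Put $\epsilon_0=\eta\mu/100$.

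Following [4], apply the trapezoidal rule with step $h\le1$ to $1/x=\int\exp(u-xe^u)\,\mathrm du$, keeping the points with $|u|\le1/h$. This gives

$$\frac1x=\sum_ja_je^{-\lambda_jx}+O(\rho^{-2}e^{-1/h}),\qquad\rho\le x\le2,\tag{5}$$

with $O(h^{-2})$ terms and $0<a_j,\lambda_j\le e^{1/h}$. The error of the full rule is bounded by Poisson summation, since the Fourier transform of $\exp(u-e^u)$ at frequency $v$ is $O(e^{-|v|})$. The two tails are bounded by geometric series.

Introduce the state variables

$$u_{ij}=\sum_{i'<i}\sum_{y\in Y_{i'}}\alpha_ye^{-\lambda_j(l_i-y)},\qquad u'_{ij}=\sum_{i'>i}\sum_{y\in Y_{i'}}\alpha_ye^{-\lambda_j(y-v_i)},$$

and likewise for $\beta$. They are bounded by $|Y|$. They are determined by zero values at the first and last piece respectively, together with

$$\begin{aligned}
u_{i+1,j}&=e^{-\lambda_j(l_{i+1}-l_i)}u_{ij}+\sum_{y\in Y_i}\alpha_ye^{-\lambda_j(l_{i+1}-y)},\\
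u'_{ij}&=e^{-\lambda_j(v_{i+1}-v_i)}u'_{i+1,j}+\sum_{y\in Y_{i+1}}\alpha_ye^{-\lambda_j(y-v_i)}.
\end{aligned}\tag{6}$$

All multipliers lie in $(0,1]$, so errors of at most $\xi$ in these equations change the states by at most $m'\xi$.

Let $e_r(x)=\sum_{j\le r}x^j/j!$. Then $0\le1/e_r(x)-e^{-x}\le2^{-r}$ for $x\ge0$ [6], as one sees by comparing the coefficients of $e^x-e_r(x)$ and $e^xe_r(x)$. In (4), replace the sum over $y\notin Y_i$ by

$$\sum_ja_j\left[\frac{u_{ij}}{e_r(\lambda_j(s-l_i))}-\frac{u'_{ij}}{e_r(\lambda_j(v_i-s))}\right],$$

and likewise for $\beta$. Call the results $\tilde p_i,\tilde q_i$. Since $|w_i|\le2^\Delta$, we can choose in turn $1/h$, $r$ and $\log(1/\xi)$ of polynomial size so that

$$|\tilde p_i-p_i|\le\epsilon_0,\qquad|\tilde q_i-q_i|\le\epsilon_0\quad\text{on }S_i\tag{7}$$

whenever the variables obey their bounds and the state equations hold to within $\xi$. We now impose

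$$\tilde q_i\ge\mu/2,\qquad(\tau+\eta/2)\tilde q_i\pm(f\tilde q_i-\tilde p_i)\ge0\quad\text{on }S_i.\tag{8}$$

By (7), a solution of SIP with its exact states satisfies (8). Conversely, suppose that (7) holds and that (8) holds to within $\epsilon_0$. Then $q_i\ge\mu/3$ and

$$|fq_i-p_i|\le(\tau+\eta/2)q_i+7\epsilon_0<(\tau+\eta)q_i.$$

Multiply (8) by the product of the denominators $e_r(\cdot)$, which is moderate and at least one on $S_i$. Substitute $s=\frac12(l_i+v_i)+\frac12(v_i-l_i)\cos\varphi$. Each inequality now says that a cosine polynomial, of polynomial degree $r_1$, is nonnegative. By the Fejér–Riesz theorem (see [14]), this holds exactly when it equals $\sum_{j,k=0}^{r_1}X_{jk}\cos(j-k)\varphi$ for some symmetric $X\succeq0$. The trace of $X$ is the mean of the cosine polynomial, so its entries are moderate. If the coefficients agree to within $\xi$ and $X\succeq-\xi I$, the cosine polynomial is at least $-2(r_1+1)\xi$. We decrease $\xi$ so that this is at least $-\epsilon_0$.

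Let stage $i$ consist of the coefficients on $Y_i$, the states of piece $i$, and its three matrices $X$. Scale the states and matrices to lie in the unit box, and write equations as pairs of inequalities. Only (6) links different stages, and it links neighbours. Lemma 2 therefore applies with polynomial $k$ and moderate $R$ and $1/\xi$. □

## 3. Dividing the index set

By Markov's inequality, $f$ extends to a function on $[0,1]$ with Lipschitz constant $\Lambda=2(d+1)^2/\delta$. The Bernstein polynomial of degree $n$ of this extension has error at most $\Lambda/(2\sqrt n)$. Hence

$$D(T,t)\le N:=\lfloor(\Lambda/\varepsilon)^2\rfloor+2\qquad\text{for }t\ge\varepsilon/2.$$

If $T$ is finite, interpolation also shows that $D(T,t)$ is at most its number of points.

Throughout this section $\eta$ is a power of two with $\eta\le\min(2^{-10},1/N)$. In particular $\Lambda\le1/\eta$ and $\delta\ge2\eta$. We put

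$$\rho=\eta^8,\qquad\gamma=\eta^{12},\qquad\zeta=\eta^{90}=2^{-J},\qquad K=4J(J+1)+2.$$

### 3.1. Rescaling the denominator

We first show that a good scaling always exists, at a small cost in error and no cost in degree.

**Lemma 4.** *Let $T$ be a segment and $\varepsilon/2\le t\le2$. There is a $\rho$-separated set $Y\subset T$ with $|Y|=D(T,t)$, and a $(Y,\gamma)$-regular approximation on $T$ with error less than $t+\eta$.*

**Proof.** Let $(p,q)$ have order $n=D(T,t)\le1/\eta$ and error less than $t$.

We begin by moving the zeros of $q$ away from $T$. Let $z$ be a zero at distance less than $\eta^4$ from $T$, and let $s_0$ be a nearest point of $T$. Then $|s-s_0|\le2|s-z|$ for $s\in T$. Put

$$b(s)=\frac{\eta^8}{|s-z|^2}\ \text{ if }z\notin\mathbb R,\qquad b(s)=\frac{\eta^4\operatorname{sign}(s_0-z)}{s-z}\ \text{ if }z\in\mathbb R.$$

Replace $(p,q)$ by $(p+f(s_0)bq,\ (1+b)q)$, which are again polynomials of degree less than $n$. In the first case $b>0$, and the factor $|s-z|^2$ of $q$ becomes $|s-z|^2+\eta^8$. In the second case $z$ moves a distance $\eta^4$ away from $s_0$. Points of $T$ on the other side of $z$ are at least $\delta-\eta^4\ge\eta$ from $z$, so $b\ge-\eta^3$ on $T$. In both cases the new zeros are at least $\eta^4$ from $T$, and the other zeros are unchanged.

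If the old error is $t'\le3$, the new error at $s$ is at most

$$\frac{t'+\Lambda|s-s_0||b(s)|}{1+b(s)}\le t'+6\eta^3.$$

For the first case this uses $2|s-z|\eta^8\le\eta^4(|s-z|^2+\eta^8)$, and for the second it uses $|s-s_0||b(s)|\le2\eta^4$. After fewer than $n$ replacements the error is less than $t+\eta/2$, and $|q'/q|\le\eta^{-5}$ on $T$.

Next choose $n$ points $Y\subset T$ which maximize $\prod_{y<y'}(y'-y)\big/\prod_yq(y)$. Exchanging a node $y$ for a point $s$ shows that

$$|\beta_y\omega_y(s)|\le q(s),\qquad s\in T.\tag{9}$$

Suppose that two nodes satisfy $|y-y'|<\rho$. They lie in an interval of length $\eta^5$ contained in $T$, on which $q\le3q(y)$. The polynomial $\beta_y\omega_y/q(y)$ is bounded by $3$ there, and takes the values $1$ at $y$ and $0$ at $y'$. Markov's inequality gives $1\le6n^2\eta^{-5}\rho\le6\eta$, which is false. So $Y$ is $\rho$-separated.

Scale the pair so that $\max|\beta_y|=1$. Then $|\alpha_y|\le4$, and (9) gives $|\omega|\le q$ on $T$. With $\sigma_y=\operatorname{sign}\omega_y(y)$, Berrut's interpolant [3] is given by

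$$p_0=\sum_y\sigma_yf(y)\omega_y,\qquad q_0=\sum_y\sigma_y\omega_y.$$

On $T$ it satisfies $|fq_0-p_0|\le n\Lambda|\omega|\le\eta^{-2}q$.

For $s\in T\setminus Y$, order the nodes on either side of $s$ by distance. The corresponding terms of $q_0(s)$ start positive, alternate in sign and decrease in modulus. Each side therefore has a nonnegative sum. On the side of a nearest node, the first term is $\Omega_Y(s)$, and the second, if there is one, has modulus at most $(1-\rho)\Omega_Y(s)$. At a node, $q_0=\Omega_Y$. Thus $q_0\ge\rho\Omega_Y$ on $T$.

The pair $\frac15(p+\frac12\eta^3p_0,\ q+\frac12\eta^3q_0)$ has coefficients in $[-1,1]$ and error less than $t+\eta$. Its denominator is at least $\eta^{11}\Omega_Y/10\ge\gamma\Omega_Y$. □

We cannot compute these nodes without the solution, but their approximate distribution is enough. The *discrepancy* of two node sets of equal size is

$$\max_x\big|\,|Y\cap(-\infty,x]|-|Y'\cap(-\infty,x]|\,\big|.$$

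**Lemma 5.** *Let $Y,Y'\subset[-1,2]$ be $\rho$-separated sets of the same size $n\le1/\eta$, with discrepancy at most $\Delta$. Every $(Y,\gamma)$-regular pair has a positive multiple which is $(Y',\Gamma)$-regular, where*

$$\Gamma=\gamma\eta(\rho/6)^{4\Delta+2}.\tag{10}$$

**Proof.** Fix $s\in[-1,2]$ and let $\ell(x)=\log\max(|s-x|,\rho/2)$. Then $\log\Omega_Y(s)$ is the sum of $\ell$ over $Y$, less its value at a nearest node. On $[-1,2]$ the oscillation of $\ell$ is at most $\log(6/\rho)$, and its total variation is at most twice this. Integration by parts shows that its sums over $Y$ and $Y'$ differ by at most $2\Delta\log(6/\rho)$.

Hence $\Omega_Y$ and $\Omega_{Y'}$ agree on $[-1,2]$ to within the factor $C=(6/\rho)^{2\Delta+1}$. Since $|p|,|q|\le n\Omega_Y$ on the whole line, the coefficients relative to $Y'$ are at most $nC$ in modulus. Also $q\ge\gamma\Omega_{Y'}/C$ on $T$. Divide the pair by $nC$. □

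### 3.2. Additivity of the degree

Following Newman [16], define

$$A(x)=\prod_{j=0}^J(x+2^{1-j})^{2J},$$

so that $K=2\deg A+2$. For $x\ge0$ we have $A(x)>0$ and $0\le A(-x)\le A(x)$. If $\zeta\le x\le2$, some $2^{1-j}$ lies in $[x,2x]$, and its factor in $A(-x)/A(x)$ is at most $9^{-J}$. Thus

$$A(-x)\le\zeta A(x),\qquad\zeta\le x\le2.\tag{11}$$

**Lemma 6.** *Let $T$, $t$ and $Y$ be as in Lemma 4. If $T'\subset T$ is a segment with convex hull $[a,b]$, then*

$$D(T',t+2\eta)\le|Y\cap(a,b)|+K.$$

**Proof.** Let $Y'=Y\cap(a-\rho,b+\rho)$. By separation, $|Y'|\le|Y\cap(a,b)|+2$. Put $c=b+\rho/2$ and $c'=a-\rho/2$. For a node $y\ge b+\rho$ define

$$h_y(s)=\frac{A(s-c)}{A(c-s)}\cdot\frac{A(c-y)}{A(y-c)}.$$

Then $A(c-s)(1-h_y(s))$ is a polynomial of degree at most $\deg A$ which vanishes at $y$. For $y\le a-\rho$ use the mirror image of this definition, with centre $c'$ and denominator $A(s-c')$. For $y\in Y'$ put $h_y=0$. By (11), $0\le h_y\le\zeta$ on $[a,b]$.

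Take the regular pair of Lemma 4 and set

$$\hat p=\sum_y\alpha_y(1-h_y)\omega_y,\qquad\hat q=\sum_y\beta_y(1-h_y)\omega_y.$$

On $T'$ these differ from $p$ and $q$ by at most $|Y|\zeta\Omega_Y\le\eta^{77}q$. Hence $\hat q>0$ and $|f-\hat p/\hat q|<t+2\eta$ there. Multiply both by

$$\pm\frac{A(c-s)A(s-c')}{\prod_{y\in Y\setminus Y'}(s-y)},$$

with the sign that makes this factor positive on $[a,b]$. Every term becomes a polynomial of degree less than $|Y'|+2\deg A$. □

**Theorem 1.** *Under Assumptions 1 and 2, let $T_1,T_2$ be adjacent segments with union $T$, and let $\varepsilon/2\le t\le2$. With $\eta$ and $K=O(\log^2(1/\eta))$ as above,*

$$D(T,t+2\eta)\le D(T_1,t)+D(T_2,t)+K,\tag{12}$$

$$D(T_1,t+2\eta)+D(T_2,t+2\eta)\le D(T,t)+2K.\tag{13}$$

**Proof.** Inequality (13) follows by applying Lemma 6 to $T_1$ and $T_2$.

For (12), let $a=\max T_1\le\min T_2$. Take pairs $(p_i,q_i)$ on $T_i$ from Lemma 4, with node sets $Y_i$. Shift $Y_1$ by $-\rho$ and $Y_2$ by $\rho$. Each shift has discrepancy at most one. By Lemma 5 we may therefore assume that the pairs are $(Y_i,\eta^{63})$-regular for the shifted sets.

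Put $W_1=\prod_{y\in Y_1}(s-y)$ and $W_2=\prod_{y\in Y_2}(y-s)$. Let $c=a$ if $a\in T_2$, and $c=a+\rho$ otherwise. Define

$$p=A(c-s)W_2p_1+A(s-c)W_1p_2,\qquad q=A(c-s)W_2q_1+A(s-c)W_1q_2.$$

These have degree less than $|Y_1|+|Y_2|+K$. We estimate them at $s\in T_1$. The argument on $T_2$ is symmetric.

The first term $U=A(c-s)W_2q_1$ of $q$ is positive. Since $\Omega_{Y_1}\ge|W_1|/2$,

$$U\ge\tfrac12\eta^{63}A(c-s)|W_1|W_2.\tag{14}$$

The nodes of $Y_2$ are at least $\rho$ to the right of $a$. On $(-\infty,a]$ the functions $p_2/W_2$ and $q_2/W_2$ are therefore bounded by $\eta^{-9}$, and their derivatives by $\eta^{-17}$.

If $c-s\ge\zeta$, then (11) and (14) show that the second terms of $p$ and $q$ have modulus at most $2\eta^{10}U$. Thus $q(s)>0$, and the error at $s$ is less than $t+2\eta$.

If $c-s<\zeta$, then $c=a\in T_2$ and $W_1(s)>0$. Replace $p_2/W_2$ and $q_2/W_2$ by their values at $a$. Using (14) and $A(s-c)\le A(c-s)$, we obtain

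$$p(s)=U\frac{p_1(s)}{q_1(s)}+V\frac{p_2(a)}{q_2(a)}+e_1,\qquad q(s)=U+V+e_2,$$

where $V\ge0$ and $|e_1|,|e_2|\le2\eta^{10}U$. Both quotients are within $t+\eta+\Lambda\zeta$ of $f(s)$. Again $q(s)>0$, and the error at $s$ is less than $t+2\eta$. □

The largest admissible $\eta$ has $2\eta\le\varepsilon$ and $K=O(L^2)$, which gives the inequalities in the introduction. The squared logarithm in (12) is necessary. For $f(s)=|s-\frac12|$ each half of $[0,1]$ needs order two, while the whole interval needs order at least a constant times $\log^2(1/\varepsilon)$ to reach error $2\varepsilon$ [16].

### 3.3. Choosing the nodes

We use the tree of blocks from Section 2.2, and identify each block with the union of its pieces. If $m=1$ the tree is a single leaf and $H=0$. Let $\eta$ now be the largest power of two with

$$\eta\le2^{-10}\,\varepsilon\,(8mN)^{-(H+1)}.\tag{15}$$

Put $\Delta=d+1+2K(H+1)^2$, and define $\Gamma$ by (10). Then $\log(1/\eta)=O(L^2)$, and $\Delta$ and $\log(1/\Gamma)$ are polynomial in $d$ and $L$. Since $K\le\eta^{-3}$ and $d+1,H+1\le\eta^{-1}$, we also have $\Delta\rho\le\delta/2$.

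The algorithm processes the blocks in order of height. A slight change in the error can change the least order greatly, so it maintains an interval $W\subset[\varepsilon/2,2]$ of error levels with the following property:

$$D(C,\cdot)\text{ equals a known constant }D_C\text{ on }W,\text{ for every processed block }C.\tag{16}$$

It also stores, for each processed block $C$, multiplicities with sum $D_C$.

Let $B$ be a block whose proper descendants have been processed. We define its *trial orders* and *trial multiplicities* as follows.

(i) If $B$ is a leaf, the trial orders are $n=1,\dots,d+1$, and the multiplicity is $n$.

(ii) If $B$ has children $C,C'$, the trial orders are the positive integers $n$ with $-2K\le n-D_C-D_{C'}\le K$. The multiplicities are those stored for the children, with units either added or removed, by any fixed rule, to make the sum $n$.

The multiplicities stored for $B$ will be those of the trial order $D_B$. Each generation adds at most $K$ units. Hence all trial multiplicities for $B$ satisfy

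$$\sum_{i\in C}n_i\le D_C+KH\quad\text{for every proper descendant }C.\tag{17}$$

In particular $n_i\le d+1+KH\le\Delta$.

Given $\tau$, apply Lemma 3 with error level $\tau+\eta$ to the nodes (3) of each trial order. Let $\tilde D(B,\tau)$ be the least trial order for which the procedure succeeds. The next lemma is the key to the method.

**Lemma 7.** *If (16) holds and $[\tau-2\eta,\tau+2\eta]\subset W$, then $\tilde D(B,\tau)$ exists and*

$$D(B,\tau+2\eta)\le\tilde D(B,\tau)\le D(B,\tau).\tag{18}$$

**Proof.** Any success gives an approximation with error less than $\tau+2\eta$, which proves the first inequality. It remains to show that $n=D(B,\tau)$ is a successful trial order. It is a trial order by Assumption 2 if $B$ is a leaf, and by (12), (13) and (16) otherwise.

Let $Y$ be its trial nodes, and let $Y^*$ be the nodes given by Lemma 4 for $B$ and $\tau$. We claim that their discrepancy is at most $\Delta$. For a leaf this is clear, since $n\le d+1$.

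Otherwise, let $C$ be a proper descendant with convex hull $[a,b]$. Lemma 6, (16) and (17) give

$$|Y^*\cap(a,b)|\ge D_C-K\ge\sum_{i\in C}n_i-K(H+1).\tag{19}$$

Fix a real $x$. The pieces of $B$ with $v_i\le x$ can be partitioned into at most $H+1$ proper descendants. Their intervals $(a,b)$ are disjoint and lie to the left of $x$. The nodes of $Y$ in $(-\infty,x]$ belong to these pieces and to at most one other. Summing (19), we obtain

$$|Y\cap(-\infty,x]|-|Y^*\cap(-\infty,x]|\le K(H+1)^2+d+1+KH\le\Delta.$$

The pieces with $l_i\ge x$ give in the same way

$$|Y\cap(x,\infty)|-|Y^*\cap(x,\infty)|\le\Delta.$$

Since $|Y|=|Y^*|$, the claim follows.

By Lemma 5, a multiple of the pair from Lemma 4 is $(Y,\Gamma)$-regular. Its error is less than $\tau+\eta$, so SIP is feasible and the procedure of Lemma 3 succeeds. □

We can now state the algorithm for a given error level $t\in[\varepsilon/2,1]$.

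**The algorithm**

*Step 0.* Set $h=0$ and $W=[t,t+\varepsilon/4]$.

*Step 1.* Let $[\tau_1,\tau_2]$ be the middle half of $W$. Write $\Sigma(\tau)$ for the sum of $\tilde D(B,\tau)$ over the blocks of height $h$.

*Step 2.* Bisect $[\tau_1,\tau_2]$, and replace it by a half across which $\Sigma$ decreases least. Do this $\lceil\log_2(mN)\rceil$ times.

*Step 3.* For each block $B$ of height $h$, set $D_B=\tilde D(B,\tau_1)$ and store the corresponding multiplicities. Replace $W$ by the upper half of $[\tau_1,\tau_2]$.

*Step 4.* If $h<H$, increase $h$ by one and go to Step 1. Otherwise return the approximation of order $\tilde D(S,\tau_1)$ found in computing that number.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $0<\varepsilon\le\frac12$. Each of the following can be computed deterministically, in barycentric form, in $m\cdot\mathrm{poly}(d,L)$ operations.*

(i) *Given $t\in[\varepsilon/2,1]$, an approximation on $S$ of order at most $D(S,t)$ with error less than $t+\varepsilon/4$.*

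(ii) *Given $n\ge1$, an approximation on $S$ of order at most $n$ with error at most $E_n+\varepsilon$.*

**Proof.** Each pass divides the length of $W$ by at most $8mN$. By (15), every interval that occurs has length at least $8\eta$. Hence Lemma 7 applies at every point where $\Sigma$ is evaluated, provided that (16) holds at the start of the pass. Initially (16) is vacuous.

By (18), $\tilde D(B,\tau')\le\tilde D(B,\tau)$ whenever $\tau'\ge\tau+2\eta$. The decrease of $\Sigma$ across each interval in Step 2 is therefore a nonnegative integer. It starts below $mN$ and is at least halved at each bisection, so it ends at zero. Then $\tilde D(B,\tau_1)=\tilde D(B,\tau_2)$ for every block of height $h$, and

$$D(B,\tau_1+2\eta)\le\tilde D(B,\tau_1)=\tilde D(B,\tau_2)\le D(B,\tau_2).$$

Since $D(B,\cdot)$ is nonincreasing, it equals $D_B$ on $[\tau_1+2\eta,\tau_2]$. This interval contains the new $W$, so (16) is preserved.

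The approximation returned has order at most $D(S,\tau_1)\le D(S,t)$. Its error is less than $\tau_1+2\eta\le t+\varepsilon/4$.

There are $H+1$ passes. Each evaluates $\Sigma$ at $O(L)$ points and uses at most $3K+d+1$ trial orders for each block. Blocks of the same height have at most $m$ pieces in total. Lemma 3 now gives the operation count in (i).

For (ii), maintain a lower bound $a\le E_n$ and an approximation of order at most $n$ with error at most $b$. Start with $a=0$, $b=1$ and $(p,q)=(0,1)$. While $b-a>\varepsilon$, apply (i) with $t=(a+b)/2$. If the order returned is at most $n$, keep that approximation and set $b=t+\varepsilon/4$. Otherwise $D(S,t)>n$, so $E_n\ge t$, and we set $a=t$. Each repetition multiplies $b-a$ by at most $\frac34$, so $O(\log(1/\varepsilon))$ repetitions suffice. □

The theorem also applies to a function which is supplied through a piecewise polynomial model. If the model satisfies Assumptions 1 and 2 and has uniform error at most $\varepsilon$, then the output is within $3\varepsilon$ of the best error for the original function.

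The result has several limits. The polynomial in $d$ and $L$ has high degree, and we make no claim that the algorithm is competitive in practice. We have counted exact operations and have not analysed rounding errors. Finally, the joining and splitting constructions use the same degree bound for numerator and denominator, and we have not treated unequal bounds.
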